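# Detection with a Misspecified Noise Level in the Censored Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods reach the detection threshold of the censored block model without being told the noise level. We ask how much of this robustness survives when one samples exactly from a posterior built with a wrong noise level. Fix any average degree $\alpha>1$. Let $\theta$ be the true bias of the measurements, $t$ the assumed bias, and $\theta_c=\alpha^{-1/2}$ the threshold. For all $t>\theta_c$ bounded away from $1$, we prove that a sample is uncorrelated with the truth when $\theta\le\theta_c+c(t-\theta_c)^2$. For $\theta$ and $t>\theta_c$ near $\theta_c$, we prove that it is correlated once $\theta\ge\theta_c+C(t-\theta_c)^2$. At a small distance $\eta$ from the threshold, the noise may therefore be overestimated by order $\eta$ and underestimated by order $\sqrt\eta$, and both orders are sharp. In physical terms, the ferromagnetic boundary of the $\pm1$ Viana–Bray model bends back below the Nishimori point with exponent exactly two.

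### A. Introduction

In the censored block model, the vertices of a random graph $G\sim\mathcal G(n,\alpha/n)$ carry independent uniform labels $\sigma_i=\pm1$. Each edge reveals
$$J_{ij}=\sigma_i\sigma_jP_{ij},$$
where the signs $P_{ij}$ are independent with mean $\theta=1-2\epsilon\in[0,1)$. We call $\theta$ the bias. The overlap of an estimate $\hat\sigma$ is $|m|$, where $m=\frac1n\sum_i\hat\sigma_i\sigma_i$. We fix $\alpha>1$ and let $n\to\infty$.

A positive overlap is impossible below
$$\theta_c=\alpha^{-1/2}$$
[2]. Saade, Krzakala, Lelarge and Zdeborová [1] showed that the non-backtracking operator gives a positive overlap for every $\theta>\theta_c$. They stressed that their method, unlike belief propagation, does not use $\epsilon$.

Their operator is a linearization of belief propagation, which in turn approximates the posterior. One could hope to strengthen their result by undoing both approximations, and sampling from the posterior with a rough guess for $\epsilon$. We show that this loses the threshold, even with unlimited computing time, and we determine the order of the loss near the threshold.

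### B. Motivation and related work

The spectral side of [1] has since been developed in depth. Stephan and Massoulié [3] analysed general weighted non-backtracking operators. The Bethe Hessian of the stochastic block model was treated in [4], [5].

The mismatched posterior is the Viana–Bray spin glass [6], and detection is ferromagnetic order. Underestimating the noise means cooling below the Nishimori temperature. Gauge symmetry forces the ferromagnetic boundary there to be vertical or reentrant [7], and Nishimori and Kitatani argued for verticality [8]. A vertical boundary would mean that underestimating the noise costs nothing in the threshold. On sparse graphs, the boundary has been studied by non-rigorous cavity calculations [9]. The difficulty is that it borders a phase where replica symmetry is expected to be broken.

The closest rigorous work is that of Pei [10]. It proves verticality for the Sherrington–Kirkpatrick model, which is the dense analogue of our problem. It also gives computer-assisted proofs of reentrance for fully connected $p$-spin models and for a decorated planar lattice. We treat the sparse model of [1] at every $\alpha>1$, and bound the boundary from both sides with matching exponents.

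Several of our tools have precedents.

- Expansions in squared multi-overlaps come from [11].
- Trading one parameter against another through a differential inequality follows Aizenman and Grimmett [12].
- Moitra, Perry and Wein [13] used vertices of degree two to shift a detection threshold in a semirandom model.
- Ruling out local statistics by a spectral certificate is an idea of [14], and the quadratic form in Lemma 5 is computed for block models in [4].
- Equation (13) is an approximate Aizenman–Contucci identity [15].

### C. Outline and main results

Section I defines the sampler. Section II states the two-sided bound (Theorem 1) and the resulting tolerance to errors in $\epsilon$ (Corollary 1). Section III proves the lower bound by redistributing the noise among paths of three lengths. This argument degenerates at a discrete set of temperatures, which Section IV handles using the main theorem of [1]. Section V proves the upper bound by a rigorous expansion of the cavity equations.

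## I. The sampling algorithm

Let $\hat\epsilon\in(0,1/2)$ be the assumed noise, and write $t=1-2\hat\epsilon=\tanh\beta$.

**Algorithm 1.** Output $\hat\sigma\in\{\pm1\}^n$ with probability proportional to $\prod_{(ij)\in E}(1+tJ_{ij}\hat\sigma_i\hat\sigma_j)$.

The algorithm *detects* if $\mathbf P(|m|\ge\gamma)\to1$ for some $\gamma>0$. It *fails* if $m\to0$ in probability.

We work with $\tau_i=\hat\sigma_i\sigma_i$, so that $m=\frac1n\sum_i\tau_i$. Writing $\operatorname{Av}$ for a uniform average, set
$$Z(g)=\operatorname{Av}_\tau\, e^{gnm^2}\prod_{(ij)\in E}(1+tP_{ij}\tau_i\tau_j),\qquad F(\theta,g)=\tfrac1n\mathbf E\log Z(g).$$
We put $Z=Z(0)$ and $F(\theta)=F(\theta,0)$, suppressing $n$ and $t$. Thus $F(0)$ is the free energy of pure noise. By the Efron–Stein inequality, $\log Z$ has variance $O(n)$. This remains true if any deterministic positive weight on $\tau$ is inserted.

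Brackets $\langle\cdot\rangle$ denote the Gibbs average over independent replicas $\tau^1,\tau^2,\dots$. For a finite set $A$ of replicas and a set $S$ of vertices, let
$$q_A(S)=\operatorname{Av}_{x\in S}\prod_{l\in A}\tau^l_x,\qquad Q_j(S)=\mathbf E\langle q_{[j]}(S)^2\rangle\ge0,$$
where $[j]=\{1,\dots,j\}$. Since $Q_j(S)=\mathbf E\operatorname{Av}_{x,y\in S}\langle\tau_x\tau_y\rangle^j$, we have for $0\le z<1$
$$\mathbf E\operatorname{Av}_{x,y\in S}\operatorname{artanh}\big(z\langle\tau_x\tau_y\rangle\big)=\sum_{j\text{ odd}}\frac{z^j}{j}Q_j(S).\tag{1}$$
For a subgraph $T$, we write $G-T$ for $G$ with the edges of $T$ deleted. Constants $c,C$ may change from line to line and never depend on $n$.

## II. Detection threshold of the sampler

**Theorem 1.** *Fix $\alpha>1$ and $t_{\max}\in(\theta_c,1)$. There are $c,C,\delta_0>0$ such that:*

*(i) if $\theta_c<t\le t_{\max}$ and $\theta\le\theta_c+c(t-\theta_c)^2$, then Algorithm 1 fails;*

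*(ii) if $\theta_c<t\le\theta_c+\delta_0$ and $\theta_c+C(t-\theta_c)^2\le\theta\le\theta_c+\delta_0$, then Algorithm 1 detects.*

**Corollary 1.** *Fix $\alpha$ and $t_{\max}$ as above. There are $c',C'>0$ such that, for $\theta=\theta_c+\eta$ with $\eta>0$ small enough, Algorithm 1 detects when*
$$\theta-\eta<t\le\theta+c'\sqrt\eta .$$
*It fails when $t\le\theta-2\eta$, and when $\theta+C'\sqrt\eta\le t\le t_{\max}$.*

The non-backtracking algorithm of [1] succeeds for every such $\eta$. We begin the proofs with two facts about the free energy.

**Lemma 1.** *For $0\le\theta<\theta'\le1$ and $g=\alpha t(\theta'-\theta)/2$,*
$$F(\theta)\le F(\theta,g)\le F(\theta')+o(1).$$
*Consequently, if $F(\theta')\le F(0)+o(1)$, then Algorithm 1 fails at every $\theta<\theta'$.*

*Proof.* The derivative of $\mathbf E[\log Z(g)\mid G]$ in the mean of the sign on $e=(ij)$ is
$$\mathbf E\big[\operatorname{artanh}(t\langle\tau_i\tau_j\rangle_{G-e})\mid G\big].\tag{2}$$
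Each pair is an edge with probability $\alpha/n$. So (1), with $S$ the full vertex set, gives
$$\partial_\theta F=\frac\alpha2\sum_{j\text{ odd}}\frac{t^j}jQ_j+O(1/n)\ge\frac{\alpha t}2\,\partial_gF-O(1/n),$$
because $\partial_gF=Q_1$. Integrating along the segment from $(\theta,g)$ to $(\theta',0)$ proves the inequalities. In particular $F(\theta)\ge F(0)-o(1)$. The last claim then follows from Jensen's inequality, $g\,\mathbf E\langle m^2\rangle\le F(\theta,g)-F(\theta)$. ∎

We use the information–percolation bound [16]. It states that on any finite graph with independent signs $P_e$ of means $\theta_e$,
$$\mathbf E\big[\mathbf E[\sigma_i\sigma_j\mid J]^2\big]\le\mathbf P(i\leftrightarrow j),$$
where the right side refers to independent bond percolation with probabilities $\theta_e^2$.

**Lemma 2.** *Let each mean $\theta_e\in[0,1]$ be determined by a bounded-radius neighbourhood of $e$, whose vertices may be marked by a fixed partition with limiting proportions. Suppose that percolation with probabilities $\theta_e^2$ on the limiting Poisson tree has only finite clusters almost surely. Then the free energy is $F(0)+o(1)$. In particular $F(\theta)=F(0)+o(1)$ for $\theta\le\theta_c$.*

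*Proof.* Interpolate through the means $u\theta_e$, $0\le u\le1$. The quantity inside (2) is $\sigma_i\sigma_j$ times a function, bounded by $\beta$, of the observations on $G-e$. Hence (2) is at most $\beta\,\mathbf P(i\leftrightarrow j\text{ in }G-e\mid G)^{1/2}$ in absolute value.

For any $R$, such a connection requires a cycle within distance $R$ of $e$, or an open path from $i$ to distance $R$. Averaged over edges, both probabilities vanish as $n\to\infty$ and then $R\to\infty$. ∎

*Proof of Corollary 1.* Only the case $t\le\theta-2\eta$ is not contained in Theorem 1, and it is the classical annealed bound. Here $t<\theta_c$ and $\alpha\theta t<1$. Choose $\theta'>\theta$ with $\alpha\theta't\le1$. At bias $\theta'$ we have $\mathbf EZ\le\operatorname{Av}_\tau e^{nm^2/2}\le n+1$, so $F(\theta')\le o(1)$.

At bias $t$, $Z$ is the likelihood ratio against pure noise. So $nF(t)$ is a relative entropy and is nonnegative. Lemma 2 gives $F(0)\ge-o(1)$, and Lemma 1 applies. ∎

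## III. Moving the noise between paths

We modify the noise so that the free energy does not decrease, while the model drops below its information threshold.

### A. The modified model

Fix $\rho\in(0,1/4]$ and an integer $L\ge3$. Let $W$ be a fixed set of $\lfloor\rho n\rfloor$ vertices and $U$ its complement. A *chain* is a path whose interior vertices lie in $W$ and have degree two in $G$. Let $\tilde U(G)$ be the set of midpoints of chains of length $2L$ with both ends in $U$.

A *link* is a chain $\Gamma$ of length $\ell\in\{3,4,5\}$ whose ends both lie in $U$ (first kind) or both lie in $\tilde U(G-\Gamma)$ (second kind). Each component of $G[W]$, together with its edges to $U$, contains at most one link. No other link is created or destroyed when we delete a link, a chain of length $2L$ with ends in $U$, or an edge inside $U$.

Let $S$ be $U$ or $\tilde U$. An oriented chain $\Gamma$ of length $\ell$ with ends $x,y\in S(G-\Gamma)$ is specified by $G-\Gamma$, its ends, and $\ell-1$ isolated vertices of $W$ in order. Adding it multiplies the probability of the graph by $(\alpha/(n-\alpha))^\ell$. The number of isolated vertices of $W$ and the size of $S$, divided by $n$, converge in probability to positive constants. Hence, for bounded $f$ symmetric in $x,y$,
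$$\frac1n\mathbf E\sum_\Gamma f(G-\Gamma,x,y)=a_\ell(S)\,\mathbf E\operatorname{Av}_{x,y\in S}f(G,x,y)+o(1),\tag{3}$$
where $a_\ell(S)>0$ is the limiting number of such chains divided by $n$. The error is uniform over $|f|\le1$.

Take polynomials $p(z)=\sum_{\ell=3}^5p_\ell z^\ell$ and $\tilde p(z)=\sum_{\ell=3}^5\tilde p_\ell z^\ell$ with coefficients in $[-2,2]$. In the modified model the signs remain independent given $G$, and have mean $\theta$ off the links. On a link of length $\ell$, they have a common mean whose $\ell$-th power is
$$\theta^\ell+s\,p_\ell/a_\ell(U)\qquad\text{or}\qquad\theta^\ell+s\,\tilde p_\ell/a_\ell(\tilde U),$$
according to its kind. This is well defined for $\theta$ near $\theta_c$ and $0\le s\le s_0(\alpha,\rho,L)$.

Let $\Phi(s,g)$ be the free energy of this model with the extra weight $e^{gnm_U^2}$, where $m_U=\operatorname{Av}_{x\in U}\tau_x$. Then $\Phi(0,0)=F(\theta)$. In this section and the next, we write $q_A=q_A(U)$, $Q_j=Q_j(U)$ and $\tilde Q_j=Q_j(\tilde U)$, all computed in the modified model.

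**Lemma 3.** *Uniformly in $s$ and $g$,*
$$\partial_s\Phi=\sum_{j\text{ odd}}\frac{p(t^j)Q_j+\tilde p(t^j)\tilde Q_j}{j}+o(1).\tag{4}$$

*Proof.* Averaging over the interior spins replaces a link by the factor $1+t^\ell\Pi\tau_x\tau_y$, where $\Pi$ is the product of its signs. The derivative in the mean of $\Pi$ is therefore the expectation of $\operatorname{artanh}(t^\ell\langle\tau_x\tau_y\rangle_{G-\Gamma})$. Apply (3) and then (1). ∎

**Lemma 4.** *There are $c_1\in(0,s_0]$ and $c_2>0$, depending only on $\alpha,\rho,L$, with the following property. If $0<y\le1$,*
$$p(\theta)+4\theta^{4L}\tilde p(\theta)\le-y\qquad\text{and}\qquad\theta_c\le\theta\le\theta_c+c_2y^2,$$
*then $\Phi(c_1y,0)=F(0)+o(1)$.*

*Proof.* We check the hypothesis of Lemma 2. We may assume $\alpha\theta^2\le2$. Open clusters inside $W$ are finite, because $\rho\alpha\theta^2\le1/2$ and only finite components of $W$ were modified.

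On the limiting tree, give each vertex of $U$ as offspring its descendants in $U$ that are reached by an open path with interior in $W$. This defines a Galton–Watson process. Its mean $\Lambda(s)$ satisfies
$$\Lambda(0)=\frac{(1-\rho)\alpha\theta^2}{1-\rho\alpha\theta^2}\le1+4\alpha(\theta-\theta_c).$$
A link of the first kind lies on two oriented paths from $U$ to $U$ through $W$. A link of the second kind lies on eight, each with $2L$ further edges. Therefore
$$\Lambda(s)=\Lambda(0)+\frac{4s}{1-\rho}\big(p(\theta)+4\theta^{4L}\tilde p(\theta)\big)+O(s^2).$$
Thus $\Lambda(c_1y)\le1+(4\alpha c_2-4c_1+Cc_1^2)y^2$. This is less than one if $c_1$, and then $c_2$, are small. ∎

So the free energy tests $p$ at $t,t^3,t^5,\dots$, while the information threshold tests it at $\theta$.

### B. Proof of Theorem 1(i)

Here $g=0$. If $\partial_s\Phi\ge-o(1)$ and Lemma 4 applies, then $F(\theta)\le F(0)+o(1)$. By Lemma 1, the algorithm then fails at all smaller biases.

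First let $t>\theta_c$ be close to $\theta_c$. Take $\rho=1/4$, $L=3$, $\tilde p=0$ and
$$p(z)=z^3(z-t)(z-t^3).$$
Then $p(t^j)\ge0$ for all odd $j$, so $\partial_s\Phi\ge-o(1)$. For $\theta_c\le\theta\le(\theta_c+t)/2$, we have $p(\theta)\le-c_3(t-\theta_c)$ for a constant $c_3>0$. Lemma 4 with $y=c_3(t-\theta_c)$ proves (i) in this range.

By compactness, it remains to treat a neighbourhood of each $t_*\in(\theta_c,1)$, and to find one $\theta>\theta_c$ that works throughout it. We claim that, for suitable $\rho$, $L$ and $K\ge1$,
$$\sum_{j\text{ odd}}\frac{t^{3j}}jQ_j\le K\sum_{j\text{ odd}}\frac{t^{3j}(t^j-\theta_c)^2}{j}(Q_j+\tilde Q_j)+o(1).\tag{5}$$
This is to hold for $t$ near $t_*$ and $\theta>\theta_c$ near $\theta_c$, uniformly in $p,\tilde p,s$.

Granting (5), take
$$p(z)=z^3\big((z-\theta_c)^2-1/K\big),\qquad\tilde p(z)=z^3(z-\theta_c)^2 .$$
Then (4) and (5) give $\partial_s\Phi\ge-o(1)$. Lemma 4 applies with $y=\theta_c^3/(2K)$ when $\theta$ is close enough to $\theta_c$, which proves (i).

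If no odd power of $t_*$ equals $\theta_c$, then (5) holds term by term. The remaining case is the subject of the next section.

## IV. From the Bethe Hessian to the resonant temperatures

Suppose that $t_*^k=\theta_c$ for an odd $k\ge3$. Only the term $Q_k$ in (5) needs an argument. We first show that spin glass order is present. We then show that it forces $Q_k$ to be accompanied by other odd overlaps. Throughout, $g=0$, $t$ is near $t_*$, and $\theta>\theta_c$ is near $\theta_c$.

**Lemma 5.** *There are $\rho,c_4>0$, independent of $L,p,\tilde p,s$, such that*
$$\mathbf E\big[\langle q_{[k]}^2\rangle\langle q_{12}^2\rangle\big]\ge c_4Q_k-o(1).$$

*Proof.* For i.i.d. signs of mean $\theta>\theta_c$, the non-backtracking operator has spectral radius $\alpha\theta+o(1)$ with high probability ([1, Theorem 1]; see [3] for a full proof). Let $D$ be the degree matrix and $P$ the signed adjacency matrix. By the Ihara–Bass formula, the Bethe Hessian
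$$\mathrm H(X)=(X^2-1)I-XP+D$$
is then positive definite for any fixed $X>\alpha\theta$. We couple these i.i.d. signs to the modified ones so that they agree inside $U$.

*A test vector.* Put $\mu=\alpha t_*>\sqrt\alpha$ and $y_{ij}=P_{ij}\tau_i\tau_j$. Let $Y_i$ be $\mu^{-R}$ times the sum of $\prod_ey_e$ over paths of length $R$ starting at $i$. The quadratic form of $\mathrm H(X)$ at the vector $(\tau_iY_i)_i$ is $\sum_i\varphi_i$, where
$$\varphi_i=(X^2-1+d_i)Y_i^2-X\sum_{j\in\partial i}y_{ij}Y_iY_j.$$

Consider the Poisson tree with i.i.d. $y_e$ of mean $t_*$. At the root $o$, $Y_o$ is an $L^2$-bounded martingale in $R$. Its limit has mean $1$ and second moment $a=\mu^2/(\mu^2-\alpha)$. At the two ends of a typical edge with variable $y$, the limits are $Y+yY'/\mu$ and $Y'+yY/\mu$, where $Y,Y'$ are independent copies of this limit. With $b=\alpha a+1$, this gives as $R\to\infty$
$$\mathbf E(d_o-1)Y_o^2\to b,\qquad\mathbf E\sum_{j\in\partial o}y_{oj}Y_oY_j\to\mu a+b/\mu .$$
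Hence $\mathbf E\varphi_o\to(X-\mu)(aX-b/\mu)$. Since $a\mu^2-b=\mu^2-1>0$, we can fix $X\in(\sqrt\alpha,\mu)$ and $R$ with $\mathbf E\varphi_o<0$. We restrict to $\theta<X/\alpha$.

Now reset $Y_i$ to zero unless the $R$-ball around $i$ is a tree with at most $N_1$ vertices. Then $\varphi_i$ is a bounded function of the $(R+1)$-ball $T_i$. For large $N_1$, dominated convergence gives $\mathbf E\varphi_o\le-4c<0$, also when the $y_e$ have mean $t$ near $t_*$.

Call $i$ *regular* if $T_i$ is a tree inside $U$ with at most $N_2$ vertices. Choose $N_2$ large and $\rho$ small, so that the limiting fraction of irregular vertices is less than $c/\sup|\varphi|$. Let $\bar\varphi_i$ be the mean of $\varphi_i$ when the $y_e$ on $T_i$ are i.i.d. with mean $t$. With high probability, the sum of $\varphi_i$ over regular $i$ is at least $-cn$ for every $\tau$, while that of $\bar\varphi_i$ is at most $-2cn$. So
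$$\sum_{i\text{ regular}}\big(\langle\varphi_i\rangle-\bar\varphi_i\big)\ge cn.\tag{6}$$

*From (6) to overlaps.* Write $\tau_S=\prod_{x\in S}\tau_x$. The Gibbs marginal on $T_i$ is the law defining $\bar\varphi_i$, reweighted by $\sum_{S\subseteq V(T_i)}\langle\tau_S\rangle_{G-T_i}\tau_S$. Odd sets contribute zero by symmetry. Hence
$$|\langle\varphi_i\rangle-\bar\varphi_i|\le C\sum_{S\ne\emptyset\text{ even}}|\langle\tau_S\rangle_{G-T_i}|.$$
By (6) and Cauchy–Schwarz, $1\le\frac Cn\sum_{i\text{ regular}}\sum_S\langle\tau_S\rangle^2_{G-T_i}$ with high probability. Multiply this by $\langle q_{[k]}^2\rangle\le C\langle q_{[k]}^2\rangle_{G-T_i}$ and take expectations:
$$Q_k\le\frac Cn\,\mathbf E\sum_T\sum_S\langle q_{[k]}^2\rangle_{G-T}\langle\tau_S\rangle_{G-T}^2+o(1).$$
Here $T$ runs over all subtrees of $G[U]$ with at most $N_2$ vertices.

A given tree on $v$ vertices is present with probability $(\alpha/n)^{v-1}$. Given its presence, $G-T$ has the law of $G$ conditioned on an event of probability $1-o(1)$. Finally, for even $u\ge2$,
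$$\operatorname{Av}_{x_1,\dots,x_u\in U}\langle\tau_{x_1}\cdots\tau_{x_u}\rangle^2=\langle q_{12}^u\rangle\le\langle q_{12}^2\rangle .$$
Summing over the finitely many shapes of $(T,S)$ proves the lemma. ∎

**Lemma 6.** *Let $\Sigma=\sum_{j\text{ odd},\,j\ne k}t^{3j}Q_j/j$. With $\rho$ as in Lemma 5 and $L$ large enough,*
$$Q_k\le C(\tilde Q_{k+2}+\Sigma)+o(1).$$

*Proof.* Put $M=k+2$ and $A=[k]$, and take complements in $[M]$. Let $f=q_Aq_{A^c}$. By Cauchy–Schwarz,
$$\mathbf E\langle f\,q_{[M]}(\tilde U)\rangle\le(Q_k\tilde Q_M)^{1/2}.\tag{7}$$

By (3), we may compute the left side, up to $o(1)$, by attaching a new chain of length $2L$ to uniform $x,y\in U$. Its two halves have strength $z=t^L$ and independent signs $\Pi,\Pi'$ of mean $\theta^L$. Summing over the new spins gives
$$z^M\,\mathbf E\,\frac{\big\langle f\prod_{l\le M}(\Pi\tau_x^l+\Pi'\tau_y^l)\big\rangle}{(1+z^2\Pi\Pi'\langle\tau_x\tau_y\rangle)^M}.$$
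Expand the denominator, using a set $I_i$ of $i$ new replicas for the $i$-th term. As $M$ is odd, exactly one of $\Pi,\Pi'$ has an odd exponent in each monomial. The expression becomes
$$z^M\theta^L\sum_{i\ge0}\binom{-M}{i}z^{2i}\sum_{B\subseteq[M]}\mathbf E\langle f\,q_{B\cup I_i}\,q_{B^c\cup I_i}\rangle.\tag{8}$$
Exactly one of $B\cup I_i$ and $B^c\cup I_i$ has odd size, say $j\le M+i$. The corresponding expectation is at most $(Q_kQ_j)^{1/2}$ in absolute value. We split the double sum into three parts.

*Terms with $i=0$ and $j=k$.* These are nonnegative. To see this, assume $|B|=k$ and condition on the disorder and on the replicas in $(A\cap B)\cup(A^c\cap B^c)$. Then $q_Aq_{B^c}$ and $q_Bq_{A^c}$ are the same function of the disjoint groups $A\setminus B$ and $B\setminus A$. Their product therefore averages to a square. The terms $B=A$ and $B=A^c$ alone give $2\mathbf E\langle f^2\rangle\ge2c_4Q_k-o(1)$, by Lemma 5.

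*Terms with $i\ge1$ and $j=k$.* In absolute value these total at most $2^M((1-z^2)^{-M}-1)Q_k$. This is at most $c_4Q_k$ for large $L$.

*Terms with $j\ne k$.* Here $Q_j\le\zeta^{2j}\Sigma$, with $\zeta^2=2/t^3$. Once $\zeta z^2\le1/2$, these terms total at most $(4\zeta)^M(Q_k\Sigma)^{1/2}$ in absolute value.

Comparing (7) and (8) gives $c_4Q_k\le CQ_k^{1/2}(\tilde Q_M^{1/2}+\Sigma^{1/2})+o(1)$, and the lemma follows. ∎

For odd $j\ne k$, the factor $(t^j-\theta_c)^2$ is bounded below. Lemma 6 therefore gives (5), which completes the proof of Theorem 1(i).

## V. From the cavity equations to detection

We return to the unmodified model, with overlaps taken over all vertices, and write $t=\theta_c(1+\delta)$. We show that at bias $\theta_c$ the magnetization responds strongly to a small field. By Lemma 1, this limits how far the free energy can stay flat beyond $\theta_c$.

### A. Response to a field

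**Lemma 7.** *There is $C_0=C_0(\alpha)$ such that the following holds for all small $\delta>0$. Take $\theta=\theta_c$ and insert the weight $e^{hnm}$, with $0\le h\le\delta^3$. If $m$ converges in probability along a subsequence to a constant $\bar m\in[0,\delta^2]$, then $h\le C_0\delta^4$.*

*Proof.* Pass to a further subsequence along which the array $(q_A)$ converges in law. We keep the notation $q_A$ for the limit, with $q_\emptyset=1$. Let $\kappa=\operatorname{ess\,sup}|q_{12}|$ and $\omega=\max(\kappa,\delta)$. For $|A|\ge2$ and even $u$,
$$\mathbf Eq_A^u=\lim\mathbf E\operatorname{Av}_{x_1,\dots,x_u}\langle\tau_{x_1}\cdots\tau_{x_u}\rangle^{|A|}\le\mathbf Eq_{12}^u.$$
Hence $|q_A|\le\kappa$ almost surely. Implied constants below depend only on $\alpha$ and on the number of replicas, which stays bounded.

*Step 1: $\kappa$ is small.* First take $\delta=h=0$. Then $Z$ is the likelihood ratio against pure noise, so $Z\ge e^{-\sqrt n}$ with high probability. The relative entropy is $nF(\theta_c)$. It is $o(n)$ by Lemma 2, since $F(0)\le0$ by Jensen's inequality.

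Let $Z_x=Z^2\langle\mathbf 1(|q_{12}|\ge x)\rangle$. Under pure noise,
$$\mathbf EZ_x\le\operatorname{Av}_{\tau^1,\tau^2}\mathbf 1(|q_{12}|\ge x)\,e^{nq_{12}^2/2}\le(n+1)e^{-nx^4/12}.$$
The event $Z_x>e^{-nx^4/24}$ is thus exponentially unlikely under pure noise. By the entropy inequality, it has probability $o(1)$ at bias $\theta_c$. Restoring $\delta$ and $h$ changes every Gibbs weight by a factor $e^{O(\delta n)}$, with high probability. Therefore $\kappa^4=O(\delta)$.

*Step 2: a cavity identity.* Let $A\subseteq[r]$, and let $f$ be a continuous function of the overlaps of the first $r$ replicas. Put $\bar h=\tanh h$. By vertex symmetry, we may replace $q_A$ in $\mathbf E\langle fq_A\rangle$ by the product of the spins at one vertex. Removing that vertex gives
$$\mathbf E\langle fq_A\rangle=\mathbf E\,\frac{\big\langle f\operatorname{Av}_\xi\xi^A\prod_{l\le r}w(\tau^l,\xi^l)\big\rangle'}{\big(\langle\operatorname{Av}_\xi w(\tau,\xi)\rangle'\big)^{r}}+o(1),\tag{9}$$
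where
$$w(\tau,\xi)=(1+\bar h\xi)\prod_{i=1}^d(1+tP_i\xi\tau_{x_i}).$$
Here $\xi^l=\pm1$, $\xi^A=\prod_{l\in A}\xi^l$, $d$ is Poisson$(\alpha)$, and the $x_i$ are independent uniform vertices. The prime refers to the other $n-1$ vertices.

The primed array has the same limit as the original one. Indeed, up to $O(1/n)$, it is the original array conditioned on one given vertex being isolated. By symmetry, this conditioning amounts to reweighting by $I/\mathbf EI$, where $I$ is the number of isolated vertices. This ratio tends to $1$ in $L^1$.

Write the denominator of (9) as $(1+\Delta)^r$. Then $1+\Delta\ge(1-\bar h)(1-t)^d$ and
$$\Delta=\sum_{\emptyset\ne S\subseteq[d]}t^{|S|}\,\bar h^{\mathbf 1(|S|\text{ odd})}\Big\langle\prod_{i\in S}P_i\tau_{x_i}\Big\rangle'.$$
Averaging over the $x_i$ gives $\operatorname{Av}\Delta^4\le C^{d}(h^4+\langle q_{[4]}^2\rangle')$.

Let $\sum_{j=0}^3b_jz^j$ be the cubic Taylor polynomial of $z^{-r}$ at $z=1$. At $z=1+\Delta$ its error is at most $C^{d+1}\Delta^4$. Matching derivatives at $1$ shows that
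$$\sum_jb_j\,\pi(j)=\pi(-r)\quad\text{for every polynomial }\pi\text{ of degree at most }3.\tag{10}$$

Each power $(1+\Delta)^j$ introduces $j$ new replicas, and the Poisson average is then explicit. Put $\lambda_i=\alpha t^i$ for even $i$, and $\lambda_i=\alpha\theta_ct^i$ for odd $i$. In the limit we obtain
$$\mathbf Efq_A=\sum_{j=0}^3b_j\,\mathbf E\Big[f\operatorname{Av}_\xi\,\xi^A\prod_{l\le r+j}(1+\bar h\xi^l)\,\exp\Big(\sum_{\emptyset\ne B\subseteq[r+j]}\lambda_{|B|}q_B\xi^B\Big)\Big]+\mathcal R,\tag{11}$$
with $|\mathcal R|\le C(h^4+\|q_{[4]}\|_\infty^2)\,\mathbf E|f|$.

On expanding (11), a product of factors $\bar h\xi^l$ and $q_B\xi^B$ survives the average over $\xi$ only if its index sets have symmetric difference $A$. Note also that $\lambda_1=1+\delta$ and $\lambda_2=(1+\delta)^2$. For $i\ge3$, $\lambda_i\le(1+\delta)^4/\alpha$, which stays below $1$.

*Step 3: higher overlaps.* Take $A=[r]$ with $3\le r\le6$. Every factor is $O(\omega)$, so (11) gives $(1-\lambda_r)\mathbf Efq_A=O(\omega^2)\mathbf E|f|$. As $f$ is arbitrary, $q_A=O(\omega^2)$ almost surely. It follows that $\mathcal R=O(\omega^4)\mathbf E|f|$.

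Now repeat the argument with $r=3$. Every surviving product other than $\lambda_3q_A$ contains a factor with an odd index set, which is $O(\omega^2)$, and at least one more factor. In summary,
$$\bar m=O(\omega^2),\qquad\bar h,\ q_{123}=O(\omega^3),\qquad q_B=O(\omega^2)\quad(4\le|B|\le6).\tag{12}$$

*Step 4: pair overlaps.* Take $r=2$ and $f=f(q_{12})$. For $A=\emptyset$, the constant terms in (11) cancel, and the leading terms are the squares of the pair overlaps. By exchangeability, their sum may be replaced by $q_{12}^2+j(q_{13}^2+q_{23}^2)+\binom j2q_{34}^2$. So (10) gives
$$\mathbf Ef\big(q_{12}^2-2q_{13}^2-2q_{23}^2+3q_{34}^2\big)=O(\omega^3)\mathbf E|f|.\tag{13}$$
For $A=\{1,2\}$, the leading terms are $\lambda_2q_{12}+j\lambda_2^2q_{13}q_{23}$, and (10) sets $j=-2$. Since $(\lambda_2-1)/(2\lambda_2^2)=\delta+O(\delta^2)$,
$$\mathbf Efq_{13}q_{23}=\delta\,\mathbf Efq_{12}+O(\omega^3)\mathbf E|f|.\tag{14}$$

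We claim that $\kappa\le8\delta$. We may assume $\kappa>\delta$, so that $\omega=\kappa$. The Dovbysh–Sudakov theorem [17] applies to any weakly exchangeable positive semidefinite array. It represents the off-diagonal entries as $q_{ll'}=v_l\cdot v_{l'}$, where the $v_l$ are i.i.d. from a random probability measure on a separable Hilbert space. Almost surely, other $v_l$ come arbitrarily close to $v_1$. Hence $\operatorname{ess\,sup}\|v_1\|^2=\operatorname{ess\,sup}q_{12}=\kappa$.

For small $\nu>0$, choose $f\ge0$ supported on $q_{12}\ge\kappa-\nu$, with $\mathbf Ef=1$. On its support $\|v_1-v_2\|^2\le2\nu$, so $(q_{13}-q_{23})^2\le2\nu$. Then (13) yields
$$\mathbf Efq_{13}q_{23}\ge\tfrac12\mathbf Ef(q_{13}^2+q_{23}^2)-\nu\ge\tfrac14(\kappa-\nu)^2-\nu-C\kappa^3.$$
Compare with (14) and let $\nu\to0$. This gives $\kappa^2/4\le\delta\kappa+C\kappa^3$. By Step 1, $C\kappa\le1/8$ for small $\delta$, and the claim follows. Thus $\omega=O(\delta)$.

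Conditioning on the third replica and the disorder shows that $\mathbf Eq_{13}q_{23}\ge(\mathbf Eq_{12})^2$. So (14) with $f=1$ gives $(\mathbf Eq_{12})^2\le\delta\,\mathbf Eq_{12}+O(\delta^3)$, and hence
$$\mathbf Eq_{12}\le\delta+O(\delta^2).\tag{15}$$

*Step 5: the magnetization.* Take $r=1$, $A=\{1\}$ and $f=1$. By (12), the only terms of (11) that may exceed order $\delta^4$ are $\bar h$, $\lambda_1\bar m$, and the $j$ products $\lambda_1\lambda_2\bar mq_{1l}$. By (10),
$$\bar m=\bar h+(1+\delta)\bar m-(1+\delta)^3\,\bar m\,\mathbf Eq_{12}+O(\delta^4).$$
Hence $\bar h=\bar m(\mathbf Eq_{12}-\delta)+O(\delta^4)$. By (15) and $0\le\bar m\le\delta^2$, this is at most $C\delta^4$. ∎

### B. Proof of Theorem 1(ii)

Fix $K>4C_0$. We first show that, for all small $\delta$,
$$\liminf_n\big(F(\theta)-F(0)\big)>0\qquad\text{whenever }\theta\ge\theta_c+K\delta^2.\tag{16}$$
By Lemma 1, it suffices to take $\theta=\theta_c+K\delta^2$. Suppose that $F(\theta)\le F(0)+o(1)$ along a subsequence. With $g=\alpha tK\delta^2/2\ge K\delta^2/2$, Lemma 1 gives $F(\theta_c,g)\le F(\theta_c)+o(1)$.

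At bias $\theta_c$, the functions $\psi_n(h)=\frac1n\mathbf E\log\langle e^{hnm}\rangle$ are even, convex and 1-Lipschitz, and they vanish at $0$. Let $\psi$ be a limit along a further subsequence. Since $hm\le gm^2+h^2/(4g)$, we have $0\le\psi(h)\le h^2/(4g)$.

Choose a point $h\in[g\delta^2/2,\,g\delta^2]$ where $\psi$ is differentiable. In the field $h$, Chernoff's bound and the concentration of the free energy show that $m$ converges in probability to $\bar m=\psi'(h)$. Moreover,
$$0\le\bar m\le\psi(2h)/h\le h/g\le\delta^2.$$
For small $\delta$ we also have $h\le\delta^3$. Lemma 7 then gives $K\delta^4/4\le h\le C_0\delta^4$, which is a contradiction. This proves (16).

It remains to show that the gain in free energy comes from the overlap. Use the modified model with $\rho=1/4$, $L=3$, $\tilde p=0$ and
$$p(z)=z^3(t^3-z).$$
If $\delta_0$ is small, Lemma 4 applies throughout the range of (ii), with $y=\theta_c^4(1-\theta_c^2)/2$. Put $s_1=c_1y$. We have $p(t)\ge-1$, and $p(t^j)\ge0$ for odd $j\ge3$. Also $\partial_g\Phi=Q_1(U)$. So (4) gives $\frac{d}{ds}\Phi(s,s-s_1)\ge-o(1)$, and
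$$\Phi(0,-s_1)\le\Phi(s_1,0)+o(1)=F(0)+o(1).$$

Together with (16) and concentration, this gives some $\gamma>0$ such that, in the original model,
$$\big\langle e^{-s_1nm_U^2}\big\rangle\le e^{-2\gamma n}$$
with high probability. The event $s_1m_U^2\le\gamma$ then has Gibbs probability at most $e^{-\gamma n}$. Finally, the law of $\tau$ is exchangeable over vertices, so $m-m_U\to0$ in probability. Algorithm 1 therefore detects. ∎

## VI. Conclusion

The non-backtracking method of [1] reaches the threshold without knowing the noise, and this property does not extend to exact posterior sampling. Every fixed assumed bias $t\in(0,1)$ other than $\theta_c$ fails on an interval above $\theta_c$. As $t\downarrow\theta_c$, the length of that interval has exact order $(t-\theta_c)^2$. The proofs need no assumption on replica symmetry breaking.

We have not determined the constant in the quadratic law. Our results concern an exact sample at positive temperature, and do not describe the iterates of belief propagation run with a wrong parameter.

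## References

[1] A. Saade, F. Krzakala, M. Lelarge and L. Zdeborová, "Spectral detection in the censored block model," arXiv:1502.00163.

[2] M. Lelarge, L. Massoulié and J. Xu, "Reconstruction in the labeled stochastic block model," IEEE ITW, 2013.

[3] L. Stephan and L. Massoulié, "Non-backtracking spectra of weighted inhomogeneous random graphs," arXiv:2004.07408.

[4] L. Stephan and Y. Zhu, "Community detection with the Bethe-Hessian," arXiv:2411.02835.

[5] D. Dong and T. McKenzie, "Bethe Hessian recovery through the Kesten–Stigum regime," arXiv:2610.41802.

[6] L. Viana and A. J. Bray, "Phase diagrams for dilute spin glasses," J. Phys. C 18, 1985.

[7] H. Nishimori, "Internal energy, specific heat and correlation function of the bond-random Ising model," Prog. Theor. Phys. 66, 1981.

[8] H. Nishimori, J. Phys. Soc. Jpn. 55, 1986; H. Kitatani, J. Phys. Soc. Jpn. 61, 1992.

[9] T. Castellani, F. Krzakala and F. Ricci-Tersenghi, "Spin glass models with ferromagnetically biased couplings on the Bethe lattice," arXiv:cond-mat/0403053.

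[10] Y. R. Pei, "Vertical and reentrant ferromagnetic boundaries below the Nishimori point," arXiv:2609.37479.

[11] S. Franz and M. Leone, J. Stat. Phys. 111, 2003; F. Guerra and F. L. Toninelli, J. Stat. Phys. 115, 2004.

[12] M. Aizenman and G. Grimmett, "Strict monotonicity for critical points in percolation and ferromagnetic models," J. Stat. Phys. 63, 1991.

[13] A. Moitra, W. Perry and A. S. Wein, "How robust are reconstruction thresholds for community detection?" arXiv:1511.01473.

[14] J. Banks, S. Mohanty and P. Raghavendra, "Local statistics, semidefinite programming, and community detection," SODA, 2021.

[15] M. Aizenman and P. Contucci, "On the stability of the quenched state in mean-field spin-glass models," J. Stat. Phys. 92, 1998.

[16] E. Abbe and E. Boix-Adserà, "An information-percolation bound for spin synchronization on general graphs," Ann. Appl. Probab. 30, 2020; Y. Polyanskiy and Y. Wu, "Application of the information-percolation method to reconstruction problems on graphs," Math. Stat. Learn. 2.

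[17] D. Panchenko, *The Sherrington–Kirkpatrick Model*, Springer, 2013, Chapter 1.
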